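\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\def\sepi{\,|\,}
\def\FVP{{\sf F}}
\def\CIP{{\sf C}}
\def\KON{{\sf K}}
\def\setS{{\sf S}}
\def\setT{{\sf T}}
\def\calU{{\cal U}}
\def\calV{{\cal V}}
\def\calX{{\cal X}}
\def\calY{{\cal Y}}
\def\DAG{\mbox{\sf DAGS}\,(N)}
\def\pa{\mbox{\sl pa}}
\def\pr{\mbox{\sl pre}}
\def\codim{\mbox{\rm codim}\,}

\begin{document}

\title{Score equivalence for faces of small codimension of the family-variable polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Score equivalence for faces of small codimension}
\institute{}
\maketitle

\begin{abstract}
The subject of this paper is the {\em family-variable polytope}, over which one optimizes when learning Bayesian network structure by integer linear programming. Cussens, Haws and Studen\'{y} proved that a facet of this polytope is {\em score equivalent} (SE) iff it is closed under Markov equivalence, and that these facets correspond to extreme supermodular functions. They conjectured that the former statement holds for all faces.

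We extend their theorem from facets to all faces of codimension at most $9$, for any number $n$ of variables. If the codimension is also smaller than $n$, then these faces correspond to faces of the supermodular cone.

We also show that $9$ cannot be replaced by $10$, and that the conjecture is true only for $n\leq 3$. For every $n\geq 6$ there is a face of codimension $13$ which is closed under Markov equivalence and lies in no proper SE face.
\end{abstract}

\section{Introduction}\label{sec.intro}

The problem behind this paper is to select the structure of a {\em Bayesian network\/} (BN) from data. In the score-based approach one looks for an acyclic directed graph with the highest score. Markov equivalent graphs describe the same statistical model, and the usual scores give them the same value.

The {\em integer linear programming\/} approach encodes a graph by the zero-one vector indicating its parent sets \cite{JSGM10,Cus11}. The score then becomes a linear objective on the convex hull of these codes, the {\em family-variable polytope} $\FVP$. An objective is {\em score equivalent\/} (SE) if it is constant on every Markov equivalence class, and a face is SE if some SE objective defines it.

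These concepts were studied by Cussens, Haws and Studen\'{y} \cite{CHS17}, who identified the SE faces of $\FVP$ with the faces of the {\em characteristic-imset polytope} $\CIP$. Their central result \cite[Theorems 1 and 2]{CHS17} concerns facets of $\FVP$. For a facet, three conditions are equivalent: it is closed under Markov equivalence, it contains all full graphs, it is SE. The facets satisfying them correspond to the extreme rays of the supermodular cone. They conjectured that every face closed under Markov equivalence is SE \cite[Conjecture 1]{CHS17}. They checked this for $n=3$ variables and, for $n=4$, for the faces that are maximal among the proper faces closed under Markov equivalence. Their computer search for $n=5$ gave no counter-example.

Later work has supplied further facets. Studen\'{y} \cite{Stu15} obtained SE facets from connected matroids. Cussens, J\"{a}rvisalo, Korhonen and Bartlett \cite{CJKB17} listed the facets of $\FVP$ in low dimensions and studied the faces given by orders and sinks. Coons, Hollering and Chakrabarty Paul \cite{CHP26} treated the faces of $\CIP$ given by a bound on the in-degree. As far as we know, the conjecture has remained open, and for general $n$ it has not been proved in any codimension greater than one. The question resembles that of whether the local semi-graphoid axioms characterize the faces of the supermodular cone. That fails, even for maximal semi-graphoids \cite{HMSSW08}, but it does not answer our question, because the faces of $\FVP$ containing all full graphs are always SE.

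We determine the largest codimension up to which the theorem on facets extends for all $n$. Every face of codimension at most $9$ that is closed under Markov equivalence is SE (Theorem~\ref{thm.main}), and this is false in codimension $10$. Moreover, counter-examples of codimension at most $14$ exist for every $n\geq 4$ (Theorem~\ref{thm.counter}), although the dimension of $\FVP$ grows exponentially with $n$. None of the proofs depends on a computer.
\smallskip

The paper is organized in this way. Notation and the quoted results are in \S\,\ref{sec.notation}, and \S\,\ref{sec.faces} contains simple facts on arbitrary faces. In \S\,\ref{sec.closed} we ascribe a class of sets, the initial cliques, to a face closed under Markov equivalence. In \S\,\ref{sec.leaks} we show that a face of small codimension uses no family on the boundary of this class. The main theorem follows in \S\,\ref{sec.main}. The example in \S\,\ref{sec.four} shows that its bound is sharp, and \S\,\ref{sec.counter} gives the counter-examples for $n\geq 5$. A counting argument needed in \S\,\ref{sec.leaks} is deferred to the appendix (\S\,\ref{sec.count}).

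\section{Notation and basic concepts}\label{sec.notation}

Let $N$ be a set of $n\geq 2$ nodes and $\DAG$ the set of acyclic directed graphs over $N$; all graphs below belong to it. We write $Ba$ for $B\cup\{a\}$, $ab$ for $\{a,b\}$, and so on. A {\em family\/} is a pair $(a\sepi B)$ with $a\in N$ and $B\subseteq N\setminus a$, where $B=\emptyset$ is allowed. We call $a$ its {\em child}, $B$ its {\em parent set\/} and $Ba$ its {\em top}. The families of a graph $G$ are the pairs $(a\sepi\pa_G(a))$, where $\pa_G(a)$ is the set of parents of $a$. A graph {\em avoids\/} a set of families if none of its families belongs to that set.

Given a total order of $N$, the set of strict predecessors of $a$ is denoted by $\pr(a)$. The order is {\em consonant\/} with $G$ if $\pa_G(a)\subseteq\pr(a)$ for all $a$. If equality holds for all $a$, then $G$ is a {\em full graph}. An arrow $a\to b$ is {\em covered\/} if $\pa_G(a)=Z$ and $\pa_G(b)=Za$ for some $Z$. Its reversal replaces the families $(a\sepi Z)$, $(b\sepi Za)$ by $(b\sepi Z)$, $(a\sepi Zb)$. Two graphs are {\em Markov equivalent\/} iff they are linked by a sequence of reversals of covered arrows \cite[Theorem 2]{Chi95}.

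Let $\Upsilon$ be the set of families with non-empty parent sets. The code $\eta_G\in\{0,1\}^{\Upsilon}$ indicates the families of $G$. The polytope $\FVP$ is the convex hull of the codes, and has full dimension $|\Upsilon|=n(2^{n-1}-1)$. We identify a face with the set $\setS$ of graphs whose codes lie on it. An {\em objective\/} is a vector $o\in{\mathbb R}^{\Upsilon}$, extended by $o(a\sepi\emptyset)=0$, so that
$$
\langle o,\eta_G\rangle=\sum_{a\in N}o(a\sepi\pa_G(a))\,.
$$
It is {\em monotone\/} if $o(a\sepi A)\leq o(a\sepi B)$ whenever $A\subseteq B$. The {\em codimension\/} of a non-empty face is $\codim\setS:=\dim\FVP-\dim\setS$. It equals the dimension of the linear space of objectives that are constant on $\setS$.

Finally, $\KON$ denotes the cone of {\em standardized supermodular\/} functions. These are the set functions $m$ with $m(A)=0$ for $|A|\leq 1$ and $m(A)+m(B)\leq m(A\cup B)+m(A\cap B)$ for all $A,B\subseteq N$.

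We use the following known facts. The numbering of statements in \cite{CHS17} refers to the arXiv version.
\begin{itemize}
\item[(F1)] Every facet of $\FVP$ is defined either by $\eta(a\sepi B)\geq 0$ for some $(a\sepi B)\in\Upsilon$, or by $\langle o,\eta\rangle\leq u$ with $o$ monotone \cite[Lemma 2]{CHS17}.
\item[(F2)] An objective $w$ is SE iff, for all distinct $a,b\in N$ and $Z\subseteq N\setminus ab$,
\begin{equation}
w(a\sepi Z)+w(b\sepi Za)=w(b\sepi Z)+w(a\sepi Zb)\,.
\label{eq.SE}
\end{equation}
An SE face is closed under Markov equivalence, and a face containing all full graphs is SE \cite[Lemmas 4--6]{CHS17}.
\item[(F3)] The formula $o(a\sepi B)=m(Ba)-m(B)$ defines a linear bijection of $\KON$ onto the cone of objectives whose maximum over $\FVP$ is attained at all full graphs \cite[Lemma 7]{CHS17}.
\item[(F4)] Given a class of $t\geq 1$ subsets of $N$, at least $t(n-\log_2t)$ families have exactly one of their parent set and their top in the class. This is the edge-isoperimetric inequality for the cube \cite{Har64,Har76}.
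\end{itemize}

\section{Elementary facts on faces}\label{sec.faces}

Throughout \S\S\,\ref{sec.faces}--\ref{sec.main}, $\setS$ is a non-empty face of $\FVP$.

\begin{definition}[used family, admissible order]\rm ~\\
A family is {\em used\/} if it is a family of some $G\in\setS$. The set of the remaining families is denoted by $\calX$. An order is {\em admissible\/} if it is consonant with some $G\in\setS$. It is then called a {\em witness\/} for each family of $G$.
\end{definition}

\begin{lemma}\label{lem.normal}\rm ~
\begin{itemize}
\item[(i)] There is an inequality $\langle o,\eta\rangle\leq u$, valid for $\FVP$ and with $o$ monotone, such that $\setS$ consists of the graphs $G$ that avoid $\calX$ and satisfy $\langle o,\eta_G\rangle=u$.
\item[(ii)] One has $|\calX|\leq\codim\setS$. If equality holds, then $\setS$ consists of all graphs avoiding $\calX$.
\end{itemize}
\end{lemma}

\begin{proof}
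The face $\setS$ is the intersection of the facets containing it. Those of the first kind in (F1) correspond to members of $\calX$. Adding up the inequalities for those of the second kind gives (i); the empty sum is $0\leq 0$.

For (ii), put $\eta(a\sepi\emptyset):=1-\sum_{B\neq\emptyset}\eta(a\sepi B)$. Every node is the child of a used family. Hence the equations $\eta(a\sepi B)=0$, $(a\sepi B)\in\calX$, define an affine space of codimension $|\calX|$, which contains the face. In the case of equality this space is the affine hull of the face, and so its intersection with $\FVP$ is the face. \qed
\end{proof}

We fix $o$ and $u$ as in Lemma~\ref{lem.normal}(i). The first two parts of the next lemma adapt the argument on super-graphs from \cite[Corollary 2]{CHS17}. The third is the exchange principle familiar from dynamic programming over subsets \cite{SM06}.

\begin{lemma}\label{lem.moves}\rm
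Consider $G\in\setS$ and an order consonant with it.
\begin{itemize}
\item[(i)] One has $o(a\sepi\pa_G(a))=o(a\sepi\pr(a))$ for every $a\in N$.
\item[(ii)] If $(a\sepi B)$ is used, $B\subseteq\pr(a)$ and $o(a\sepi B)\geq o(a\sepi\pr(a))$, then changing the parent set of $a$ to $B$ gives a graph in $\setS$. This applies to every used $(a\sepi B)$ with $\pa_G(a)\subseteq B\subseteq\pr(a)$.
\item[(iii)] Let $W$ be an initial segment of this order and also of an order consonant with $H\in\setS$. Then the graph with the parent sets of $H$ on $W$ and those of $G$ on $N\setminus W$ belongs to $\setS$. In particular, two admissible orders can be spliced at a common initial segment.
\end{itemize}
\end{lemma}

\begin{proof}
By monotonicity, and by validity for the full graph of the order,
$$
u=\sum_a o(a\sepi\pa_G(a))\leq\sum_a o(a\sepi\pr(a))\leq u\,.
$$
This gives (i), and (ii) then follows from Lemma~\ref{lem.normal}(i). The graph in (iii) is acyclic, and so is the one with the roles of $G$ and $H$ exchanged. Their codes add up to $\eta_G+\eta_H$, so both lie on the face. \qed
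\end{proof}

\section{Observations on faces closed under Markov equivalence}\label{sec.closed}

In this section, the next one and the appendix we assume that {\em $\setS$ is closed under Markov equivalence and contains no full graph}.

\begin{definition}[initial clique, boundary, leak]\rm ~\\
A set $A\subseteq N$ is an {\em initial clique\/} of $G$ if it contains the parents of all its nodes and any two of its nodes are adjacent. Let $\calU$ be the class of initial cliques of graphs in $\setS$. Its {\em boundary\/} $\partial\calU$ is the set of families $(a\sepi B)$ with $B\in\calU$ and $Ba\notin\calU$. A {\em leak\/} is a used family in $\partial\calU$. By a {\em maximal set\/} we mean an inclusion-maximal member of $\calU$.
\end{definition}

Note that $\emptyset\in\calU$ and $N\notin\calU$. Every member of $\calU$ is an initial segment of an admissible order.

\begin{lemma}\label{lem.clique}\rm ~
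\begin{itemize}
\item[(i)] The class $\calU$ is closed under subsets, and every family with top in $\calU$ is used.
\item[(ii)] Let $A\in\calU$ be an initial segment of an admissible order, $d\notin A$ and $B\subseteq A$. If $(d\sepi B)$ is used and $o(d\sepi B)\geq o(d\sepi\pr(d))$, then $Bd\in\calU$.
\item[(iii)] Let $(d\sepi B)$ be used and $Bd\notin\calU$. Then, in any witness for $(d\sepi B)$, no initial segment containing $B$ belongs to $\calU$. In particular, $B\neq\emptyset$ and $\pr(d)\notin\calU$.
\end{itemize}
\end{lemma}

\begin{proof}
Consecutive nodes of an initial clique are joined by a covered arrow. Thus an initial clique of $G\in\setS$ can be re-ordered arbitrarily, keeping the other parent sets, without leaving $\setS$. This gives (i).

For (ii), Lemma~\ref{lem.moves}(iii) and re-ordering give a graph in $\setS$, consonant with the given order, in which $A$ is an initial clique. Change the parent set of $d$ to $B$ by Lemma~\ref{lem.moves}(ii), and re-order $A$ so that $B$ comes first. Now $Bd$ is an initial clique.

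For (iii), suppose that an initial segment $A\supseteq B$ belongs to $\calU$. If $d\in A$, then $Bd\in\calU$ by (i). If $d\notin A$, then $Bd\in\calU$ by (ii) and Lemma~\ref{lem.moves}(i). \qed
\end{proof}

Next we describe how admissible orders leave the class $\calU$.

\begin{definition}[exit, gate, side]\rm ~\\
An {\em exit\/} is a family $(b\sepi A)\in\partial\calU$ such that $A=\pr(b)$ in some admissible order. A {\em gate\/} is a set which is the top of at least two exits. These are the exits {\em into\/} the gate, and their parent sets are its {\em sides}.
\end{definition}

By Lemma~\ref{lem.clique}(ii), {\em every exit belongs to $\calX$}. Every maximal set is the parent set of an exit. A gate is the union of any two of its sides. Hence the sides are non-empty, no member of $\calU$ contains two sides of one gate, and distinct gates share at most one side.

\begin{lemma}\label{lem.gate}\rm ~
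\begin{itemize}
\item[(i)] For every exit $(b\sepi A)$ there is $B\subsetneq A$ such that, for each $a\in A\setminus B$, the set $Bab$ is a gate having $Ba$ and $Bb$ among its sides.
\item[(ii)] Let $V\notin\calU$ be an initial segment of an admissible order. Then $V$ contains a gate $W$ with the following property. For each side of $W$, one can permute $V$ to get an admissible order having that side as an initial segment.
\end{itemize}
In particular, there are at least two maximal sets, and $|\calU|\geq 3$.
\end{lemma}

\begin{proof}
Take any admissible order with $\pr(b)=A$, and a consonant $G\in\setS$ in which $A$ is an initial clique. Let $B$ be inclusion-maximal such that $\pa_G(b)\subseteq B\subseteq A$ and $(b\sepi B)$ is used. Then $B\neq A$. By Lemma~\ref{lem.moves}(ii) we may assume $\pa_G(b)=B$, and $Bb\in\calU$ by Lemma~\ref{lem.clique}(ii).

Let $a\in A\setminus B$. The family $(b\sepi Ba)$ is not used, so $Bab\notin\calU$. Re-order the clique $A$ so that it starts with $B,a$. The resulting graph is consonant with both orders
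$$
B,\ a,\ b,\ A\setminus Ba,\ \ldots\qquad\mbox{and}\qquad B,\ b,\ a,\ A\setminus Ba,\ \ldots\,,
$$
where the nodes after $Ab$ stay in their places. Thus $(b\sepi Ba)$ and $(a\sepi Bb)$ are exits, which proves (i).

For (ii), apply this construction to the given order and its longest initial segment $A\in\calU$. It permutes only $Ab\subseteq V$ and makes a gate $W$ an initial segment. Any side of $W$ is, together with $W$, an initial segment of an admissible order. Splice the two orders at $W$. \qed
\end{proof}

\section{The absence of leaks}\label{sec.leaks}

The main step towards our theorem is that a face of codimension at most $9$ has no leak. Some bound is necessary here, as the faces constructed in \S\,\ref{sec.counter} show. We first derive two conditions on the gates.

\begin{definition}[a node fitting a gate]\rm ~\\
A node $d$ {\em fits\/} a gate $W$ if $d\notin W$ and, for every subset $B$ of a side of $W$, either $(d\sepi B)\in\calX$ or $Bd\in\calU$.
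\end{definition}

\begin{lemma}\label{lem.fit}\rm
Assume that $|\calX|\leq 8$ and that a leak exists. Then $n\geq 5$, no set of size $n-1$ belongs to $\calU$, and every node fits a gate.
\end{lemma}

\begin{proof}
Let $(d\sepi B)$ be any leak, and let $V=\pr(d)$ in a witness for it. By Lemma~\ref{lem.clique}(iii), $V\notin\calU$ and $\emptyset\neq B\subsetneq V$. If $V=N\setminus d$, then $o(d\sepi B)$ is the largest value of $o(d\sepi\cdot)$, and Lemma~\ref{lem.clique}(ii), applied to an admissible order starting with $B$, gives $Bd\in\calU$. Therefore
\begin{equation}
\emptyset\neq B\subsetneq V\subsetneq N\setminus d\,,\qquad\mbox{and so}\quad 1\leq|B|\leq n-3\,.
\label{eq.leak}
\end{equation}
If $n=4$, then $|B|=1$ and $|V|=2$. As $V\notin\calU$, neither node of $V$ has a parent in the witnessing graph. So the witness may start with $B$, contrary to Lemma~\ref{lem.clique}(iii). Hence $n\geq 5$.

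Call a node $e$ {\em idle\/} if all families with child $e$ and top outside $\calU$ belong to $\calX$. We show that no node is idle. If $N\setminus e\in\calU$, then $e$ is idle by Lemma~\ref{lem.clique}(iii), and $e$ belongs to every set outside $\calU$. By \eqref{eq.leak} there are at least five such sets, namely $N\setminus d$ and the supersets of $Bd$. They give five members of $\calX$ with child $e$. So $N\setminus e\in\calU$ holds for at most one node $e$.

Thus, if an idle node exists, we can choose an idle $e$ with $N\setminus v\notin\calU$ for all $v\neq e$. Then $\calX$ contains the $n$ families $(e\sepi N\setminus e)$ and $(e\sepi N\setminus ev)$, $v\neq e$. Each pair $\{v,v'\}\subseteq N\setminus e$ gives one more member. It is $(e\sepi N\setminus evv')$ if $N\setminus vv'\notin\calU$. Otherwise it is $(v\sepi N\setminus vv')$, which lies in $\partial\calU$ and is not a leak by \eqref{eq.leak}. Hence $|\calX|\geq n+\binom{n-1}{2}\geq 11$, a contradiction. So no node is idle, and no set of size $n-1$ belongs to $\calU$.

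Now fix any node $e$. Among the used families $(e\sepi D)$ with $De\notin\calU$, choose one with the least value of $o(e\sepi D)$. In a witness for it, $\pr(e)\notin\calU$ and $o(e\sepi\pr(e))=o(e\sepi D)$. Let $W\subseteq\pr(e)$ be the gate from Lemma~\ref{lem.gate}(ii). Suppose that $(e\sepi B')$ is a leak, where $B'$ lies in a side of $W$. Then $o(e\sepi B')\geq o(e\sepi\pr(e))$ by the choice of $D$. Permute $\pr(e)$ to make that side an initial segment. Lemma~\ref{lem.clique}(ii) gives $B'e\in\calU$, a contradiction. So $e$ fits $W$. \qed
\end{proof}

\begin{lemma}\label{lem.thin}\rm
Assume that the parent sets of all members of $\calX$ belong to $\calU$. Let $M$ be a maximal set with $|M|\leq n-2$ which is the parent set of only one member $(b\sepi M)$ of $\calX$. Then at least two gates do not contain $b$.
\end{lemma}

\begin{proof}
The family $(b\sepi M)$ is an exit, so some admissible order starts with $M,b$. Every family whose parent set contains $Mb$ is used. By Lemma~\ref{lem.moves}(ii), each node after $b$ can be given all its predecessors as parents. Reversals of covered arrows then show that the nodes after $b$ can be permuted arbitrarily.

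Let $d\notin Mb$. Then $(d\sepi M)$ is a leak; let $V=\pr(d)$ in a witness for it. If $b\in V$, then $o(d\sepi Mb)\leq o(d\sepi V)=o(d\sepi M)$. Lemma~\ref{lem.clique}(ii), applied to an admissible order starting with $M,b,d$, would then give $Md\in\calU$. Hence $b\notin V$. As $V\notin\calU$, it contains a gate, and this gate contains neither $b$ nor $d$.

This gate is not a subset of $M$, so it has a node $d'\notin Mb$. The same argument with $d'$ in place of $d$ gives a second gate. \qed
\end{proof}

\begin{lemma}\label{lem.noleak}\rm
If $\codim\setS\leq 9$, then $\partial\calU\subseteq\calX$.
\end{lemma}

\begin{proof}
Suppose that $(d\sepi B)$ is a leak. By Lemma~\ref{lem.normal}(ii), $|\calX|\leq 9$. If $|\calX|=9$, then $\setS$ contains all graphs avoiding $\calX$. Take $G\in\setS$ with the initial clique $B$ and change the parent set of $d$ to $B$. The new graph is acyclic and avoids $\calX$, so $Bd\in\calU$, a contradiction.

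If $|\calX|\leq 8$, then the conclusions of Lemma~\ref{lem.fit} hold. By Lemma~\ref{lem.count} in \S\,\ref{sec.count} they imply $|\calX|\geq 9$, again a contradiction. \qed
\end{proof}

\section{Score equivalence in small codimension}\label{sec.main}

When there is no leak, an SE objective can be assembled from one part defined on $\calU$ and another defined on the complementary class $\calV:=\{W\subseteq N:\ W\notin\calU\}$.

\begin{lemma}\label{lem.extend}\rm
Let $\setS$ be closed under Markov equivalence and contain no full graph, and let $\partial\calU\subseteq\calX$. Assume that $h:\calV\to{\mathbb R}$ satisfies
\begin{equation}
h(Ba)-h(B)\leq o(a\sepi B)\qquad\mbox{for all families with $B\in\calV$,}
\label{eq.h}
\end{equation}
with equality exactly for the used ones. Then $\setS$ is SE.
\end{lemma}

\begin{proof}
For $A\in\calU$, order $A$ arbitrarily and put $m(A):=\sum_{a\in A}o(a\sepi\pr(a))$. The sum does not depend on the order, because re-ordering an initial clique keeps a graph in $\setS$. Thus $m(Ba)-m(B)=o(a\sepi B)$ whenever $Ba\in\calU$. For $W\in\calV$ put $m(W):=h(W)-L$, where $L$ is a constant. If $L$ is large, then $m(Ba)-m(B)\leq o(a\sepi B)$ for all families, with strict inequality exactly on $\calX$. By Lemma~\ref{lem.normal}(i),
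$$
\sum_{a\in N}\{\,m(\pa_G(a)\cup\{a\})-m(\pa_G(a))\,\}\leq u\qquad\mbox{for all $G\in\DAG$,}
$$
with equality iff $G\in\setS$. Up to an additive constant, the left-hand side is $\langle w,\eta_G\rangle$ for $w(a\sepi B):=m(Ba)-m(B)-m(\{a\})$. This objective satisfies \eqref{eq.SE}. \qed
\end{proof}

We can now prove the main result. Its case of codimension one is \cite[Theorem 1]{CHS17}.

\begin{theorem}\label{thm.main}
Let $n\geq 2$, and let $\setS$ be a non-empty face of\/ $\FVP$ with $\codim\setS\leq 9$. Then the following conditions are equivalent:
\begin{itemize}
\item[(a)] $\setS$ is closed under Markov equivalence,
\item[(b)] $\setS$ is SE.
\end{itemize}
If, in addition, $\codim\setS\leq n-1$, then they are equivalent to
\begin{itemize}
\item[(c)] $\setS$ contains all full graphs.
\end{itemize}
\end{theorem}

\begin{proof}
The implications (c)$\Rightarrow$(b)$\Rightarrow$(a) are in (F2). Assume that (a) holds and (c) fails. We have to show that $\codim\setS\geq n$ and that $\setS$ is SE.

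The full graphs are mutually Markov equivalent, so $\setS$ contains none of them. Lemmas~\ref{lem.noleak} and \ref{lem.normal}(ii) give
$$
\partial\calU\subseteq\calX\qquad\mbox{and}\qquad |\partial\calU|\leq|\calX|\leq\codim\setS\leq 9\,.
$$
Put $t:=\min\{|\calU|,|\calV|\}$, so that $1\leq t\leq 2^{n-1}$. By (F4), $|\partial\calU|\geq t(n-\log_2t)$. The right-hand side is concave in $t$, and hence at least $\min\{n,2^{n-1}\}=n$. Thus $\codim\setS\geq n$.

It remains to find a function $h$ as in Lemma~\ref{lem.extend}. We distinguish three cases.
\smallskip

{\em Case 1: all members of $\calV$ have size at least $n-1$.} Put $h(N):=0$. For $N\setminus a\in\calV$ put $h(N\setminus a):=-o(a\sepi N\setminus a)$ if $(a\sepi N\setminus a)$ is used, and $h(N\setminus a):=1-o(a\sepi N\setminus a)$ otherwise.

This case covers $n=2$, because $|\calU|\geq 3$. It also covers $n\geq 5$. Indeed, $t\geq 3$ would then give $|\partial\calU|\geq\min\{3(n-\log_23),2^{n-1}\}>9$, so $|\calV|\leq 2$. From now on $n\in\{3,4\}$.
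\smallskip

{\em Case 2: $\calU=\{\emptyset,\{a\},\{b\}\}$.} A node without parents in a graph of $\setS$ must be $a$ or $b$. The first two nodes of an admissible order are non-adjacent. Hence $a$ and $b$ have no parents in any graph of $\setS$. For $n=4$ this gives $14$ unused families, which is impossible. For $N=abc$ one has $(c\sepi\emptyset),(c\sepi a),(c\sepi b)\in\calX$, so $\setS$ consists of the graph $a\to c\leftarrow b$. Put $h(W):=o(c\sepi ab)\cdot|W\cap\{c\}|-|W\cap ab|$. Since $o\geq 0$, this function has the required property.
\smallskip

{\em Case 3: neither of the above.} There are two maximal sets, so now at least three singletons belong to $\calU$. For $n=3$ we would be in Case 1, so $n=4$. Let $t_j$ be the number of sets of size $j$ in $\calV$; then $t_1\leq 1$. As $\calV$ is closed under supersets,
$$
9\geq|\partial\calU|=\sum_{W\in\calV}(|W|-|N\setminus W|)=4+2t_3-2t_1\,.
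$$
If $\{d\}\in\calV$, then also $N\setminus d\in\calV$, for otherwise $N\setminus d$ would be the only maximal set. Then $t_3=4$ and $|\partial\calU|=10$, which is impossible. Hence $t_1=0$ and $t_3\leq 2$. Since $\calV$ contains a set $Z$ of size two, it follows that $\calV=\{Z,Zx,Zy,N\}$, where $N=Zxy$, and that $|\partial\calU|=8$. The families in \eqref{eq.h} form two pairs:
$$
(x\sepi Z),\ (y\sepi Zx)\qquad\mbox{and}\qquad(y\sepi Z),\ (x\sepi Zy)\,.
$$

Suppose that one of them, say one in the second pair, is unused. Then it is the only member of $\calX\setminus\partial\calU$, and $\setS$ contains all graphs avoiding $\calX$ by Lemma~\ref{lem.normal}(ii). One of these graphs has the first pair of families and no other arrows. Reversing $x\to y$ in it shows that both families of the second pair are used, a contradiction.

So all four families are used, and $h$ exists provided that
$$
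o(x\sepi Z)+o(y\sepi Zx)=o(y\sepi Z)+o(x\sepi Zy)\,.
$$
If $Z$ is an initial segment of an admissible order, then Lemma~\ref{lem.moves}(ii) gives a graph in $\setS$ containing one of the pairs. The equality then follows by reversing the arrow between $x$ and $y$. Otherwise a witness for $(x\sepi Z)$ has $\pr(x)=Zy$, so $o(x\sepi Z)=o(x\sepi Zy)$. Likewise $o(y\sepi Z)=o(y\sepi Zx)$, and the equality holds again. \qed
\end{proof}

The correspondence between SE facets and extreme supermodular functions \cite[Theorem 2]{CHS17} extends accordingly.

\begin{corollary}\label{cor.super}\rm
Let $1\leq k\leq\min\{9,n-1\}$. The faces of $\FVP$ of codimension $k$ that are closed under Markov equivalence correspond one-to-one to the $k$-dimensional faces of $\KON$. The face of $\FVP$ is defined by the objective $o(a\sepi B)=m(Ba)-m(B)$, for any $m$ in the relative interior of the face of $\KON$.
\end{corollary}

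\begin{proof}
Let $\setS_0$ be the least face containing all full graphs. By Theorem~\ref{thm.main}, the faces in question are the faces of codimension $k$ containing $\setS_0$. Their normal cones are exactly the $k$-dimensional faces of the normal cone of $\setS_0$. By (F3), that cone is isomorphic to $\KON$. \qed
\end{proof}

\begin{remark}\rm
The bound $n-1$ for condition (c) cannot be relaxed. The SE inequality $-\sum_a\eta(a\sepi N\setminus a)\leq 0$ defines a face of codimension $n$ without full graphs.
\end{remark}

\section{An example in case of four BN variables}\label{sec.four}

The number $9$ in Theorem~\ref{thm.main} is the best possible.

\begin{example}\label{exa.four}\rm
Let $N=\{c,d,x,y\}$. Let $\setT$ be the set of graphs in which
\begin{itemize}
\item exactly one node has no parent,
\item $c$ and $d$ are not adjacent, and
\item the parent set of $y$ is not $\{c,d\}$.
\end{itemize}
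The first condition says that the valid inequality $\sum_{(a\sepi B)\in\Upsilon}\eta(a\sepi B)\leq 3$ is tight. The other two say that the graph avoids a certain set $\calY\subseteq\Upsilon$ of $8+1$ families. So $\setT$ is a face.

{\em The face is closed under Markov equivalence.} The reversal of a covered arrow preserves the first two conditions. It is thus enough to show that no covered arrow is incident with $y$ in a graph $G$ that satisfies them and has $\pa_G(y)=cd$. The arrows $c\to y$ and $d\to y$ are not covered, as $c$ and $d$ are not adjacent. A covered arrow $y\to x$ would mean $\pa_G(x)=cdy$, which leaves both $c$ and $d$ without parents.

{\em The face is not SE.} Let $G_1$ have the arrows $y\to c$, $y\to d$, $c\to x$, $d\to x$, and let $G_2$ be $G_1$ with $y\to x$ added. Let $H_1$ and $H_2$ arise from them by exchanging $x$ and $y$. Then $G_1,G_2,H_2\in\setT$ and $H_1\notin\setT$. By \eqref{eq.SE}, every SE objective $w$ satisfies
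$$
\langle w,\eta_{G_2}-\eta_{G_1}\rangle=w(x\sepi cdy)-w(x\sepi cd)=w(y\sepi cdx)-w(y\sepi cd)=\langle w,\eta_{H_2}-\eta_{H_1}\rangle\,.
$$
Hence every SE face containing $\setT$ contains $H_1$.

{\em The codimension is $10$.} Let $w$ be an objective constant on $\setT$. Given $v\in N$, take a directed path through the other three nodes in which $c$ and $d$ are not adjacent. Adding any family $(v\sepi B)\in\Upsilon\setminus\calY$ gives a graph in $\setT$. So $w$ has a single value $w_v$ on these families. The path $c-x-y-d$, directed away from any node $v$, also belongs to $\setT$, and its value is $\sum_{v'\neq v}w_{v'}$. Thus all $w_v$ are equal. The objectives constant on $\setT$ are therefore exactly those constant on $\Upsilon\setminus\calY$, and they form a space of dimension $10$.
\end{example}

\section{Counter-examples of bounded codimension}\label{sec.counter}

One might expect the bound in Theorem~\ref{thm.main} to grow with $n$ without limit. We show that it does not. Let $n\geq 5$ and split $N$ into a set $C$ of three nodes and a set $R$ of $r:=n-3$ nodes. Put
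$$
\alpha:=r-1,\qquad\beta:=r-2,\qquad s(B):=|B\cap C|,\qquad t(B):=|B\cap R|\,.
$$
In this section $o$ denotes the following objective. For $a\in C$ put
\begin{equation}
o(a\sepi B):=\alpha\cdot\max\{\,0,\,t(B)-1\,\}\,.
\label{eq.oC}
\end{equation}
For $x\in R$ the value $o(x\sepi B)$ is given by a table, whose middle row is void if $r=2$:
\begin{equation}
\begin{array}{c|cccc}
 & ~s(B)=0~ & ~s(B)=1~ & ~s(B)=2~ & ~s(B)=3~\\ \hline
t(B)=0 & 0 & 0 & \alpha+\beta & \alpha+\beta\\
0<t(B)<r-1~ & 0 & \alpha & \alpha+\beta & 2\alpha+\beta\\
t(B)=r-1 & \beta & \alpha+\beta & \alpha+\beta & 2\alpha+\beta
\end{array}
\label{eq.oR}
\end{equation}
This objective is monotone. Put $u:=3\alpha(r-1)+\beta$. The {\em middle node\/} of an order is the second node of $C$ in it. Call the order {\em good\/} if its middle node precedes all nodes of $R$ or follows all of them.

\begin{lemma}\label{lem.valid}\rm
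The inequality $\langle o,\eta\rangle\leq u$ is valid for $\FVP$. Given a graph $G$ and an order consonant with it, the inequality is tight for $G$ iff the order is good and $o(v\sepi\pa_G(v))=o(v\sepi\pr(v))$ for all $v\in N$.
\end{lemma}

\begin{proof}
By monotonicity it suffices to evaluate the full graph $H$ of the order. Let $x_1,\ldots,x_r$ be the nodes of $R$ in this order and $s_l:=s(\pr(x_l))$. Put $\chi_l:=1$ if $s_l\geq 2$, and $\chi_l:=0$ otherwise.

The nodes of $C$ contribute $\sum_{l=2}^r\alpha(3-s_l)$ in total. Add the $l$-th term of this sum to the contribution of $x_l$. By \eqref{eq.oR} the result is $3\alpha-\chi_l$ for $1<l<r$, and $3\alpha+\beta-\alpha\chi_r$ for $l=r$. The node $x_1$ contributes $(\alpha+\beta)\chi_1$. Hence
$$
\langle o,\eta_H\rangle=u-\sum_{l=2}^{r-1}(\chi_l-\chi_1)-\alpha(\chi_r-\chi_1)\,.
$$
As $\chi_1\leq\cdots\leq\chi_r$, this is at most $u$. Equality holds iff $\chi_1=\chi_r$, that is, iff the order is good. \qed
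\end{proof}

Consider the families $(a\sepi B)$ with $a\in C$ and $s(B)=1$. Twelve of them have $t(B)\in\{0,r\}$; let $\calY_0$ be the set of these. Call the others {\em crossing}. For $r\geq 3$ put $\calY:=\calY_0$. For $r=2$ let $\calY$ consist of $\calY_0$ and one crossing family. Define the face
$$
\setT:=\{\,G\in\DAG\,:\ \langle o,\eta_G\rangle=u\ \mbox{ and $G$ avoids $\calY$}\,\}\,.
$$
Every good order is consonant with a graph in $\setT$, which we call its {\em basic graph}. In it, the middle node has the parent set $\emptyset$ if it precedes $R$, and the parent set $R$ otherwise. Every other node has all its predecessors as parents.

\begin{lemma}\label{lem.closed}\rm
The face $\setT$ is closed under Markov equivalence.
\end{lemma}

\begin{proof}
We first prove a claim: {\em if $G$ avoids $\calY_0$, satisfies $\langle o,\eta_G\rangle=u$ and has a crossing family $(a\sepi B)$, then no covered arrow of $G$ is incident with $a$.}

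Take a consonant order. By Lemma~\ref{lem.valid} and \eqref{eq.oC}, it is good and $t(\pr(a))=t(B)$. So $a$ lies between two nodes of $R$ and is not the middle node. It has a parent in $C$, so it is the last node of $C$. The other two nodes of $C$ then precede all of $R$. They have no parents, because $G$ avoids $\calY_0$. As $|B|\geq 2$, no arrow between them and $a$ is covered.

Let $x\in R$. If $a\to x$ is covered, then $o(x\sepi\pa_G(x))=\alpha+\beta$, whereas $o(x\sepi\pr(x))=2\alpha+\beta$. If $x\to a$ is covered, then $\pa_G(x)=B\setminus x$ has $s=1$ and $t<r-1$. In that case $o(x\sepi\pa_G(x))<\alpha+\beta\leq o(x\sepi\pr(x))$; note that $\beta>0$ unless the middle row of \eqref{eq.oR} is void. Both cases contradict Lemma~\ref{lem.valid}, and the claim follows.

Now reverse a covered arrow of $G\in\setT$, and let $Z$ be the set of common parents of its ends. The value of $o$ on a family, and its membership in $\calY_0$, depend only on $s$, $t$ and on whether the child is in $C$. So if both ends lie in $C$, or both lie in $R$, the new graph has the value $u$ and avoids $\calY_0$.

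Let the ends be $a\in C$ and $x\in R$. If $s(Z)=1$, then the family of $a$ in $G$ is crossing, contrary to the claim. So $s(Z)\in\{0,2\}$, and no member of $\calY_0$ is involved. Both $o(a\sepi Zx)-o(a\sepi Z)$ and $o(x\sepi Za)-o(x\sepi Z)$ equal $0$ if $t(Z)=0$, and $\alpha$ otherwise. Again the new graph has the value $u$ and avoids $\calY_0$.

Finally, the reversed arrow is covered in the new graph. By the claim, neither of the two new families is crossing. Hence the new graph avoids $\calY$. \qed
\end{proof}

\begin{lemma}\label{lem.rigid}\rm
An objective is constant on $\setT$ iff it agrees with a multiple of $o$ outside $\calY$. In particular, $\codim\setT=|\calY|+1$.
\end{lemma}

\begin{proof}
Only the necessity needs a proof. Let $w$ be constant on $\setT$. We use two rules.
\begin{itemize}
\item[(A)] Let $V=\pr(v)$ in a good order. Then $w$ has the same value on all families $(v\sepi B)\notin\calY$ with $B\subseteq V$ and $o(v\sepi B)=o(v\sepi V)$.
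\item[(B)] The identity \eqref{eq.SE} holds for two nodes $v,v'$ and a set $Z$ whenever $s(Zvv')\leq 1$ or $s(Z)\geq 2$.
\end{itemize}
To get (A), change the parent set of $v$ in the basic graph. To get (B), extend $Z,v,v'$ to a good order. Neither $v$ nor $v'$ is its middle node, so $v\to v'$ is covered in the basic graph and can be reversed.

Let $a\in C$ and $Q\subseteq R$. Rule (A) for an order starting with $C\setminus a,\,Q,\,a$ gives
$$
w(a\sepi B)=w(a\sepi Q)\quad\mbox{if $B\cap R=Q$ and $(a\sepi B)\notin\calY$,}
$$
and also $w(a\sepi Q)=0$ if $|Q|\leq 1$.

Let $x\in R$. Every subset of $N\setminus x$ equals $\pr(x)$ in some good order. So (A) gives $w(x\sepi B)=w(x\sepi B')$ whenever $B\subseteq B'$ and $o(x\sepi B)=o(x\sepi B')$. We apply this to the entries of \eqref{eq.oR}.
\begin{itemize}
\item Comparing with $\emptyset$, we get $w(x\sepi B)=0$ whenever $o(x\sepi B)=0$.
\item Comparing with $N\setminus x$, we get a single value $\nu_x$ on the sets with $o(x\sepi B)=2\alpha+\beta$.
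\item We get a single value $\mu_x$ on the sets with $o(x\sepi B)=\alpha+\beta$. Indeed, a set with $s(B)=2$ is linked to $C$ by $B\supseteq B\cap C\subseteq C$, and a set with $s(B)=1$ lies in a set with $s=2$.
\end{itemize}
Put $\rho_x:=w(x\sepi R\setminus x)$.

Let $\emptyset\neq Q\subseteq R\setminus x$. Rule (B) for $a,x$ and $Z=(C\setminus a)\cup Q$ gives
$$
w(a\sepi Qx)-w(a\sepi Q)=\nu_x-\mu_x\,.
$$
For $Q=\{y\}$ the left-hand side is $w(a\sepi xy)$, which is symmetric in $x$ and $y$. Thus $\lambda:=\nu_x-\mu_x$ does not depend on $x$, and $w(a\sepi Q)=\lambda(|Q|-1)$ for all non-empty $Q\subseteq R$.

Next, (B) for $a,x$ and $Z=Q$ gives $w(x\sepi Qa)=w(x\sepi Q)+\lambda$. For $Q\neq R\setminus x$ this reads $w(x\sepi Qa)=\lambda$. For $Q=R\setminus x$ it reads $\mu_x=\rho_x+\lambda$. Finally, (B) for $x,y\in R$ and $Z=R\setminus xy$ gives $\rho_x=\rho_y=:\rho$.

So, outside $\calY$, the objective $w$ is given by \eqref{eq.oC} and \eqref{eq.oR} with $(\lambda,\rho)$ in place of $(\alpha,\beta)$. Comparing the basic graphs of the orders $C,R$ and $R,C$ yields
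$$
(\lambda+\rho)+(r-1)(2\lambda+\rho)=\rho+3(r-1)\lambda\,,
$$
that is, $(r-1)\rho=(r-2)\lambda$. Hence $(\lambda,\rho)$ is a multiple of $(\alpha,\beta)$. \qed
\end{proof}

\begin{theorem}\label{thm.counter}
For every $n\geq 4$, the polytope $\FVP$ has a face which is closed under Markov equivalence but is not SE, and whose codimension is
$$
10~~\mbox{if $n=4$},\qquad 14~~\mbox{if $n=5$},\qquad 13~~\mbox{if $n\geq 6$}.
$$
For $n\geq 6$, no non-zero SE objective is constant on this face. In particular, it lies in no proper SE face.
\end{theorem}

\begin{proof}
For $n=4$ see Example~\ref{exa.four}. For $n\geq 5$ take the face $\setT$ above. By Lemmas~\ref{lem.closed} and \ref{lem.rigid}, it is closed under Markov equivalence and has the stated codimension. Let $w$ be an SE objective constant on $\setT$. Then $w=\kappa\cdot o$ outside $\calY$ for some $\kappa\in{\mathbb R}$. Write $C=abc$, and let $x,y\in R$ be distinct.

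Let $r=2$, and let $(a\sepi bx)$ be the crossing family in $\calY$. Both $w$ and $o$ satisfy \eqref{eq.SE} for $a,b$ and $Z=\{x\}$, and the other three families in this identity lie outside $\calY$. Hence $w=\kappa\cdot o$ outside $\calY_0$. In the basic graph of the order $b,c,x,a,y$, change the parent set of $a$ from $bcx$ to $bx$. The value of $w$ does not change, but the new graph is not in $\setT$. So $w$ does not define $\setT$.

Let $r\geq 3$. The identity \eqref{eq.SE} for $a,x$ and $Z=by$ involves no member of $\calY$, and reads $\kappa(\alpha+\beta)=2\kappa\alpha$. As $\alpha\neq\beta$, we get $\kappa=0$. The identities for $a,x$ with $Z=\{b\}$ and with $Z=Rb\setminus x$ each involve exactly one member of $\calY$. They give $w(a\sepi b)=0$ and $w(a\sepi Rb)=0$. This holds for all distinct $a,b\in C$, so $w=0$. \qed
\end{proof}

\begin{corollary}\label{cor.conj}\rm
Conjecture 1 of \cite{CHS17} holds iff $n\leq 3$. For $n\geq 6$ it fails even for a face which is maximal among the proper faces closed under Markov equivalence.
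\end{corollary}

\begin{proof}
For $n\leq 3$ one has $\dim\FVP\leq 9$, so Theorem~\ref{thm.main} applies to all non-empty faces. The empty face is defined by the zero objective. For $n\geq 4$ use Theorem~\ref{thm.counter}. For $n\geq 6$ take a maximal one among the proper faces that contain $\setT$ and are closed under Markov equivalence. \qed
\end{proof}

\section{Conclusions}

We asked how far the characterization of SE facets of the family-variable polytope extends to smaller faces. Closure under Markov equivalence characterizes the SE faces up to codimension $9$ (Theorem~\ref{thm.main}), and not in codimension $10$ (Example~\ref{exa.four}). Up to codimension $\min\{9,n-1\}$, the faces closed under Markov equivalence are described by the supermodular cone (Corollary~\ref{cor.super}). The conjectured extension to all faces fails for every $n\geq 4$, and it does so in bounded codimension (Theorem~\ref{thm.counter}).

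Two questions are not answered here. The first is the least codimension of a counter-example for a fixed $n\geq 5$. We know only that it lies between $10$ and $14$ for $n=5$, and between $10$ and $13$ for $n\geq 6$. The second is whether the last statement of Corollary~\ref{cor.conj} also holds for $n=5$.

\appendix
\normalsize

\section{A counting argument}\label{sec.count}

We keep the assumptions and notation of \S\,\ref{sec.closed}. The proof uses only that section and Lemma~\ref{lem.thin}.

\begin{lemma}\label{lem.count}\rm
Assume that $n\geq 5$, that no set of size $n-1$ belongs to $\calU$, and that every node fits a gate. Then $|\calX|\geq 9$.
\end{lemma}

\begin{proof}
Suppose that $|\calX|\leq 8$. Each gate is the top of at least two members of $\calX$, so there are at most four gates. Call a gate {\em active\/} if some node fits it. We shall repeatedly use that every maximal set is the parent set of a member of $\calX$, and that
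\begin{equation}
\mbox{if $d$ fits a gate with a maximal side $A$, then $(d\sepi A)\in\calX$.}
\label{eq.max}
\end{equation}

{\em Step 1: every maximal set is a side.}
Suppose that a maximal set $M$ is not a side. Take an exit $(b\sepi M)$ and the set $B$ from Lemma~\ref{lem.gate}(i). Then $M\setminus B$ contains distinct nodes $a,a'$, and $\calX$ contains the five exits
$$
(b\sepi M),\quad(b\sepi Ba),\quad(b\sepi Ba'),\quad(a\sepi Bb),\quad(a'\sepi Bb)\,,
$$
whose tops contain $b$. The node $b$ fits a gate $W$. Two sides $A,A'$ of $W$ give two more exits, and there is no room for a second gate without $b$. By Lemma~\ref{lem.thin}, $\calX$ has an eighth member, whose parent set either equals $M$ or lies outside $\calU$. This accounts for all of $\calX$.

It follows that $Bb$ is the only maximal set containing $b$. Hence $Ab\in\calU$ implies $A\subseteq B\subseteq M$. Our list of $\calX$ shows that $(b\sepi A)\in\calX$ also implies $A\subseteq M$. Since $b$ fits $W$, we get $A\subseteq M$, and likewise $A'\subseteq M$. Then $W\subseteq M$, a contradiction.
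\smallskip

{\em Step 2: at least three gates are active.}
No node fits a gate containing it, so at least two gates are active. Suppose that only $W_1$ and $W_2$ are. Each node of one of them fits the other, so they are disjoint. Choose distinct sides $A_i=W_i\setminus q_i$ and $A_i'=W_i\setminus p_i$ for $i=1,2$.

Let $A\in\{A_1,A_1'\}$. We claim that $\calX$ has two members, other than the exit from $A$ into $W_1$, whose parent sets contain $A$ and belong to $\calU$. Each $d\in W_2$ satisfies $(d\sepi A)\in\calX$ or $Ad\in\calU$. If the first alternative occurs twice, we are done. If it occurs once, then some maximal set strictly contains $A$ and gives the second member. If it never occurs, then at least two maximal sets strictly contain $A$, because $W_2\notin\calU$.

No member of $\calU$ contains both $A_1$ and $A_1'$, and neither $A_2$ nor $A_2'$ meets $W_1$. So $\calX$ consists of the four chosen exits into $W_1,W_2$ and of four further members, whose parent sets belong to $\calU$ and contain $A_1$ or $A_1'$. By symmetry, each of these parent sets also contains $A_2$ or $A_2'$. In particular, the first alternative above never occurs.

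Thus $Ap_2$ lies in a maximal set. This set is the parent set of one of the further members. It cannot contain $A_2'$, as it would then contain $W_2$, so it contains $A_2$. In the same way, $Aq_2$ lies in a maximal set containing $A_2'$. We obtain four distinct maximal sets, containing respectively
$$
A_1\cup A_2,\qquad A_1\cup A_2',\qquad A_1'\cup A_2,\qquad A_1'\cup A_2'\,.
$$
Each is the parent set of exactly one member of $\calX$. The sides of all gates other than $W_1,W_2$ are among them.

Let $M$ be the first of these sets and $(b\sepi M)\in\calX$. By Step 1, $Mb$ is a gate. Its other side contains $q_1$ or $q_2$, while $M$ contains neither. By symmetry we may assume $b=q_2$. Only two of the four maximal sets do not contain $q_2$, and $M$ is one of them. So a gate without $b$, other than $W_1$, would have the side $M$ and would equal $Mb$, which is absurd. Hence $W_1$ is the only gate without $b$, contrary to Lemma~\ref{lem.thin}.
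\smallskip

Let $k$ be the largest size of a gate. Call the gates of size $k$ {\em large\/} and the others {\em small}. By Step 1, all sides of large gates are maximal. If every node fitted a large gate, \eqref{eq.max} would give $|\calX|\geq 2n\geq 10$. So some small gate is active, and $k\geq 3$. By \eqref{eq.max}, each side of an active large gate is the parent set of at least two members of $\calX$.
\smallskip

{\em Step 3: there are at least two small gates.}
Suppose that there is only one. By Step 2, two large gates $W,W'$ are active. Together they have at least three sides, which give six members of $\calX$. Two exits into the small gate are the remaining members. So the sides of $W$ are $A,A'$, those of $W'$ are $A,A''$, and each of these three sets is the parent set of exactly two members of $\calX$. The small gate is active, so by \eqref{eq.max} its sides are not maximal. Thus $A,A',A''$ are all the maximal sets.

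Write $W=Ab$, $W'=Ad$ and $A''=W'\setminus a$, where $a\in A$. By \eqref{eq.max}, a node fitting $W$ must be $d$. The only maximal set containing $d$ is $A''$, and it contains neither $a$ nor $b$. Hence $ad,bd\notin\calU$. As $a\in A$, $b\in A'$ and $d$ fits $W$, both $(d\sepi a)$ and $(d\sepi b)$ belong to $\calX$. Their parent sets have size $1<k-1$, so both are exits into the small gate. But their tops differ, a contradiction.
\smallskip

{\em Step 4: the final contradiction.}
There are two or three small gates. If there are two, then some large gate $W_0=Zab$, with sides $Za$ and $Zb$, is active. These sides give four members of $\calX$, and the small gates give the other four. If there are three, then they give six members. The other two are exits into a large gate $W_0=Zab$, with sides $Za$ and $Zb$, which is not active by \eqref{eq.max}.

In both situations $W_0$ is the only large gate, and all small gates are active by Step 2. Every member of $\calX$ whose parent set is neither $Za$ nor $Zb$ is an exit into a small gate. By \eqref{eq.max} we get:
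\begin{itemize}
\item[($*$)] if $v$ fits a small gate with a maximal side $A$, then $Av$ is another small gate with the side $A$.
\end{itemize}

Assume first that every small gate has a maximal side. Call two small gates {\em close\/} if their symmetric difference has two elements. By ($*$), every node fitting a small gate lies in the symmetric difference of a close pair. With two small gates there are at most two such nodes, although all $k\geq 3$ nodes of $W_0$ fit small gates. With three small gates there are at most four such nodes: either at most two pairs are close, or the three symmetric differences together cover only three nodes. But then all $n\geq 5$ nodes fit small gates, since $W_0$ is not active. Both cases are impossible.

So some small gate $W_1$ has no maximal side. A gate contained in $Zab$ contains both $a$ and $b$, as it does not belong to $\calU$. The node $a$ fits some gate, so there is a maximal set $A$ other than $Za$ and $Zb$. By Step 1 and ($*$), $A$ is a side of two small gates $Ap$ and $Aq$. They differ from $W_1$, so there are three small gates and $W_0$ is not active. By the same argument, every maximal set other than $Za$ and $Zb$ is a side of both $Ap$ and $Aq$, and so equals $A$.

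The nodes of $A$ can fit only $W_1$, whence $W_1\cap A=\emptyset$. The sides of $W_1$ therefore lie in $Za$ or $Zb$, and $a,b\in W_1$. So each of $a,b$ fits $Ap$ or $Aq$, and ($*$) gives $\{a,b\}=\{p,q\}$. Now $Aa$ is the only gate without $b$. However, all members of $\calX$ are exits, and $(b\sepi Za)$ is the only one whose parent set is the maximal set $Za$. This contradicts Lemma~\ref{lem.thin}. \qed
\end{proof}

\end{document}
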